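# How Much Damping Do Kernel Estimators of Diffusion Processes Need? An Exact Threshold, a Pareto Limit and an Integral Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

A damping function $B$ can be inserted into the Nadaraya-Watson estimators of a diffusion to obtain uniform convergence over the real line. We ask how little damping suffices. We consider a stationary scalar diffusion with volatility $\sigma$ and invariant density $\pi$, sampled at intervals that are short on the time scale of its coefficients. The bandwidth is a power of the time span, and the kernel has bounded variation and compact support. No mixing rate or moment is assumed.

Provided that no single observation dominates, the martingale part of the drift estimator's numerator has the sharp uniform rate if and only if $B\sigma\sqrt\pi$ is bounded. For the diffusion function estimator, the criterion is boundedness of $B\sigma^2\sqrt\pi$. The proviso is itself necessary, up to an arbitrarily small power of the span. For regular tails we find the limit of the normalized supremum. At the threshold it is random and is determined by two independent Pareto variables. Under almost sure versions of our conditions and tail monotonicity, an integral test decides whether the rate holds almost surely. Given smoothness and negligible biases, the threshold and the limit extend to the estimation errors, weighted by the estimators' denominator.

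*Keywords:* Damping function; diffusion process; local time; uniform convergence.
*JEL codes:* C14; C22; C58.

## 1 Introduction

This paper determines how much damping is needed for kernel estimators of a diffusion to converge uniformly at the sharp rate. Suppose that a solution of

$$dX_s=\mu(X_s)\,ds+\sigma(X_s)\,dW_s \tag{1}$$

is observed at times $\Delta,2\Delta,\dots,n\Delta=T$. Let $i=1$ when the target is $f=\mu$, and $i=2$ when it is $f=\sigma^2$. Kanaya (2015) proposes the damped Nadaraya-Watson (NW) estimator $\hat f:=\hat\Psi/\hat\Pi$, where

$$\begin{aligned}\hat\Psi(x)&:=\frac1{Th}\sum_j K^x(X_{j\Delta})B(X_{j\Delta})\,[X_{(j+1)\Delta}-X_{j\Delta}]^i,\\ \hat\Pi(x)&:=\frac1{nh}\sum_j K^x(X_{j\Delta})B(X_{j\Delta}).\end{aligned} \tag{2}$$

Here $K^x(y):=K((y-x)/h)$, and we let both sums run over $1\le j\le n-1$. The choice $B\equiv1$ gives ordinary NW estimators of the kind studied by Florens-Zmirou (1993) and Bandi and Phillips (2003).

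Kanaya takes $B$ to decay faster than every polynomial and assumes a polynomial mixing rate. Strong damping is costly. The quantity controlled over the real line is $\hat\Pi(\hat f-f)$, and $\hat\Pi$ estimates $B\pi$, so a small $B$ says little about $f$ in the tails. We therefore ask for the *largest* admissible $B$.

The leading stochastic term is the martingale part of $\hat\Psi$,

$$M(x):=\frac1{Th}\sum_jK^x(X_{j\Delta})B(X_{j\Delta})\int_{j\Delta}^{(j+1)\Delta}i\,(X_s-X_{j\Delta})^{i-1}\sigma(X_s)\,dW_s. \tag{3}$$

Its sharp rate on a compact interval is

$$r_n:=\sqrt{(\log T)/(Th)}\quad(i=1),\qquad r_n:=\sqrt{2(\log T)/(nh)}\quad(i=2).$$

Define

$$w:=B\sigma^i,\qquad g:=B\sigma^i\sqrt\pi. \tag{4}$$

Under the conditions of Section 2, including the requirement (C) that no observation dominates, we obtain three results for compactly supported kernels.

First, $\|M\|_\infty=O_p(r_n)$ if and only if $g$ is bounded. For the standard Ornstein-Uhlenbeck process, $B$ may thus *grow* like $e^{x^2/4}$.

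Second, if $g$ has limits at $\pm\infty$ and the tails are regular, then $\|M\|_\infty/r_n$ converges in law. The limit is a constant when $g$ vanishes at infinity. At the threshold, where $g$ is constant, it is random and has infinite variance.

Third, if our conditions hold almost surely and $g$ has monotone tails, the rate holds almost surely exactly when an integral involving the scale function converges. The integral diverges at the threshold.

Boundedness of $g$ says that the pointwise asymptotic variance is bounded, so its necessity is to be expected. Sufficiency is less clear, because near the sample extremes the occupation density is never close to $\pi$ in ratio. We therefore compare sums over observations with the path's own occupation measure, and not with their expectations. This is also why no mixing rate is needed.

The closest earlier work is by Giné, Koltchinskii and Zinn (2004), who characterize admissible weights for kernel density estimators with independent data. Their theorem with the classical norming assumes that the weight is at most a multiple of $\pi^{-\beta}$ for some $\beta<1/2$. Randomness in their limit comes from the largest single term, and (C) is modeled on their condition for that term. Our threshold corresponds to the excluded value $\beta=1/2$, and our limit is random although every single term is negligible. It resembles Ray's (1963) modulus of continuity for local time, whose constant involves the maximal local time.

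For diffusions, van der Vaart and van Zanten (2005) give necessary and sufficient conditions for uniform central limit theorems for the local time density estimator. Aeckerle-Willems and Strauch (2018) obtain the whole-line drift rate for $B\equiv1$ from a continuous record, assuming that $\operatorname{sgn}(x)\mu(x)/\sigma^2(x)\le-c<0$ for large $|x|$. Bu, Kim and Wang (2023) derive uniform and $L_p$ rates for general recurrent diffusions, including nonstationary ones that we do not treat. To our knowledge, the threshold, the limit law and the integral test are new.

Section 2 states the conditions, and Section 3 presents two results on occupation measures. Section 4 contains the main theorems, and Section 5 applies them to the estimators. All proofs are in the Appendix. We write $\langle x\rangle:=\sqrt{1+x^2}$ and use $c,C$ for positive constants that may change from line to line.

## 2 Framework

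The following conditions are in force throughout.

**A1.** The functions $\mu$ and $\sigma>0$ are continuously differentiable on $\mathbb R$. The solution of (1) is recurrent and strictly stationary, with invariant density $\pi$.

**B1.** $B$ is positive and continuous.

**B2.** $K$ is integrable and of bounded variation, and $\int K=1$.

Under (A1), $\sigma^2\pi$ is proportional to $\exp\{2\int_0^x\mu/\sigma^2\}$, and the generator $\mathcal L$ is self-adjoint on $L^2(\pi)$. The scale function

$$S(x):=\int_0^x\frac{dy}{\sigma^2(y)\pi(y)} \tag{5}$$

maps $\mathbb R$ onto $\mathbb R$.

**Asymptotic Scheme:** The sequences $T=T_n$, $\Delta$ and $h$ are deterministic, and we always assume the following.

**A2.** **(i)** $T\to\infty$, $\Delta^{-1}=O(T^\kappa)$ and $h=T^{-\theta+o(1)}$, for some $\kappa>0$ and $\theta\in(0,1)$. **(ii)** $D_T^2\Delta\log n\to_p0$, where $D_T:=1+\sup_{s\le T}(|\sigma'|+|\mu|/\sigma)(X_s)$.

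Thus $\Delta\to0$ and $\log n\asymp\log T$. Part (ii) takes the place of Kanaya's restriction on the extremal process. Two further conditions are imposed only where stated.

**C.** $\sup_{s\le T}w^2(X_s)\,(\log n)^3/(nh)\to_p0$.

**A3.** The limit $\gamma_\pm:=\lim_{x\to\pm\infty}\log(|S|\sigma^2\pi)(x)/\log|S(x)|$ exists and is finite.

Since $S^{-1}(u)=\int_0^u(\sigma^2\pi)(S^{-1}(t))\,dt$ is unbounded, (A3) implies $\gamma_\pm\ge0$ and $|S^{-1}(\pm u)|=u^{\gamma_\pm+o(1)}$. By Lemma 1 below, the sample extremes then grow like $T^{\gamma_\pm+o(1)}$.

## 3 Occupation Measures of Diffusion Processes

Let $\Lambda_T$ be the continuous version of the ratio of the occupation density to $\pi$. For bounded measurable $\phi$, put

$$N(\phi):=\sum_j\phi(X_{j\Delta}),\qquad\Gamma(\phi):=\frac1\Delta\int_0^T\phi(X_s)\,ds=n\int\phi\,\Lambda_T\,\pi\,dx. \tag{6}$$

We identify sets with their indicators and write $\Lambda_T^\pm:=\sup_{\pm x\ge0}\Lambda_T(x)$.

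Let $\{Y(u)\}_{u\ge0}$ and $\{Y(-u)\}_{u\ge0}$ be independent squared Bessel processes of dimension zero, started at one. Each is a continuous martingale absorbed at zero. Their maxima $R_+$ and $R_-$ are therefore independent Pareto variables:

$$\Pr(R_\pm>t)=1/t,\qquad t\ge1.$$

Our first lemma collects consequences of classical facts about Brownian local time. The tightness of $\|\Lambda_T\|_\infty$ is known; see van der Vaart and van Zanten (2005).

**Lemma 1.**

**(i)** *The process $u\mapsto\Lambda_T(S^{-1}(Tu))$ converges in law to $Y$ in $C_0(\mathbb R)$. In particular, $\Lambda_T\to_p1$ uniformly on compact sets, and $(\Lambda_T^+,\Lambda_T^-)\Rightarrow(R_+,R_-)$.*

**(ii)** *$\sup_{s\le T}|S(X_s)|$ is $O_p(T)$, and almost surely it is at most $T^{1+o(1)}$.*

**(iii)** *Uniformly in $x,y$,*
$$|\Lambda_T(x)-\Lambda_T(y)|\le O_p(1)\big\{\sqrt{|S(x)-S(y)|(\log n)/T}+1/n\big\}.$$

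The second lemma shows that the sampled sum $N$ satisfies the exponential bounds of a Poisson process with intensity $\Gamma$. Altmeyer and Chorowski (2018) bound $N-\Gamma$ in $L^2$. We use Feynman-Kac operators, a standard route to exponential inequalities (e.g., Lezaud, 2001), but need no spectral gap.

**Lemma 2.** *Let $\phi$ be bounded and measurable.*

**(i)** *If $\inf\phi>-1$, then*
$$E\Big[e^{-\Gamma(\phi)}\prod_j\{1+\phi(X_{j\Delta})\}\Big]\le e. \tag{7}$$

**(ii)** *For $0<t\le1/\|\phi\|_\infty$ and $z>0$,*
$$\Pr\big(|N(\phi)-\Gamma(\phi)|>t\,\Gamma(\phi^2)+z/t\big)\le2e^{1-z}.$$

**(iii)** *With probability tending to one, every interval $I$ satisfies*
$$|N(I)-\Gamma(I)|\le C\{\sqrt{\Gamma(I)\log n}+\log n\}.$$

**Remark 1.** We use no result of Kanaya (2015). The infinite-horizon Brownian modulus in Theorem 6 of that working paper cannot hold as stated, because the independent Gaussian increments $W_{(k+1)\Delta}-W_{k\Delta}$, $k\ge0$, are almost surely unbounded. Lemma 3 in the Appendix is the finite-horizon statement that we need.

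## 4 General Convergence Results

**Theorem 1** (Sufficiency and Limit Law)**.** *Suppose that $g$ is bounded and (C) holds.*

**(i)** *$\|M\|_\infty=O_p(r_n)$.*

**(ii)** *Suppose also that $g$ has limits $g_\pm$ at $\pm\infty$, and that (A3) holds on each side where the limit is positive. Then*
$$\frac{\|M\|_\infty^2}{2\|K\|_2^2\,r_n^2}\ \Rightarrow\ \max\big\{\theta\|g\|_\infty^2,\ (\theta+\gamma_+)g_+^2R_+,\ (\theta+\gamma_-)g_-^2R_-\big\}, \tag{8}$$
*where a term with $g_\pm=0$ is omitted.*

The first term in (8) comes from the roughly $T^\theta$ kernel windows in a compact set. The others come from the roughly $T^{\theta+\gamma_\pm}$ windows on which $|S|$ is of order $T$. Only $O_p(1)$ excursions from the origin reach those windows, so their occupation does not average out.

**Theorem 2** (Necessity)**.** *Let $K$ have compact support.*

**(i)** *If $g$ is unbounded, then $\|M\|_\infty/r_n\to_p\infty$.*

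**(ii)** *If $\limsup_n\Pr(\max_jw(X_{j\Delta})>T^\epsilon\sqrt{nh})>0$ for some $\epsilon>0$, then $\|M\|_\infty/r_n$ is not bounded in probability.*

**Theorem 3** (Integral Test)**.** *Let $K$ have compact support, and let $g$ be bounded and monotone near each of $\pm\infty$. Suppose that (A3) holds, that $T_{n+1}/T_n$ is bounded, and that the convergence in (A2.ii) and (C) is almost sure. If*
$$\int_{\mathbb R}\frac{g^2(x)}{1+|S(x)|}\,dS(x) \tag{9}$$
*is finite, then $\limsup_n\|M\|_\infty/r_n<\infty$ almost surely. Otherwise $\limsup_n\|M\|_\infty/r_n=\infty$ almost surely.*

**Remark 2.** For the drift, $g^2=B^2/S'$. Boundedness of $g$ then reads
$$B(x)\le C\exp\Big\{-\int_0^x\mu/\sigma^2\Big\},$$
and (9) becomes $\int B^2/(1+|S|)\,dx$. Under (C), no damping is needed for the rate in probability if $x\mu(x)\le0$ for large $|x|$.

## 5 Uniform Convergence Rates of Nadaraya-Watson Type Estimators

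We now consider $\hat\Psi-f\hat\Pi$, which equals $\hat\Pi(\hat f-f)$ wherever $\hat f$ is defined. Its biases are controlled by the following condition.

**A4.** **(i)** The functions $\sigma,\pi,B$ are three times continuously differentiable. $K$ has compact support and $\int uK(u)\,du=0$.

**(ii)** For some $p\ge-1$ and $\lambda(x):=\langle x\rangle^p$, we have $|\partial^k\log\varphi|\le C\lambda^k$ for $\varphi\in\{\sigma,\pi,B\}$ and $k=1,2,3$. With $\bar f:=\sigma^2\lambda^{2-i}$, the function $B\pi\bar f\,(1+\lambda^2)$ is bounded.

**(iii)** Let $\bar D_T:=\sup_{s\le T}(\sigma\lambda)(X_s)$. Then $\bar D_T^2\Delta\log n\to_p0$ and $h\sup_{s\le T}\lambda(X_s)\to_p0$. If $i=2$, also $h^2\Delta^{-1/2}\sup_{s\le T}(\lambda/\sigma)(X_s)\to_p0$.

**Theorem 4** (Drift and Diffusion Function Estimation)**.**

**(i)** *If $g$ is bounded and (C) and (A4) hold, then*
$$\|\hat\Psi-f\hat\Pi\|_\infty=O_p(r_n+h^2+\Delta\bar D_T^2). \tag{10}$$

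**(ii)** *If, in addition, $h^2+\Delta\bar D_T^2=o_p(r_n)$ and the conditions of Theorem 1(ii) hold, then (8) holds with $\hat\Psi-f\hat\Pi$ in place of $M$.*

**(iii)** *If $g$ is unbounded, (A4.i) holds and $h^2+\Delta=o(r_n)$, then $\|\hat\Psi-f\hat\Pi\|_\infty/r_n\to_p\infty$.*

In the examples below, $K$ has compact support, $\Delta=T^{-\kappa}$ and $h=T^{-\theta}$. Conditions (A2.ii) and (C) are checked with Lemma 1(ii), and "the rate" refers to $M$.

**Gaussian Tails:** Let $dX_s=-X_s\,ds+\sqrt2\,dW_s$, $\kappa>\theta$ and $B(x)=e^{x^2/4}\langle x\rangle^{-b}$. Then $\gamma_\pm=0$ and $g\propto\langle x\rangle^{-b}$. The rate holds in probability if and only if $b\ge0$, and almost surely if and only if $b>1$. For $b=0$,
$$\Pr\big(\|M\|_\infty^2\le2\theta g^2\|K\|_2^2\,r_n^2\,t\big)\to(1-1/t)^2,\qquad t\ge1.$$

**Power Tails:** Let $\sigma=\langle x\rangle^a$, $\pi\propto\langle x\rangle^{-1-\alpha}$ and $B=\langle x\rangle^{-b}$. Assume $\alpha>0$, $d:=2+\alpha-2a>0$ and $\kappa d>2(a-1)$. Then $\gamma_\pm=1/d$, and by Lemmas 1 and 3 the observed extremes are of exact order $T^{1/d}$ in probability. The rate holds for $b>b^*$ and fails for $b<b^*$, where
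$$b^*:=ia-\tfrac12\min\{1+\alpha,\ d(1+\kappa-\theta)\}.$$
If the first entry of the minimum is the smaller, then $b=b^*$ gives the Pareto limit. For the drift, $b^*=(1-d)/2<1/2$ in that case, however heavy the tail.

**An Undamped Critical Case:** Kanaya motivates damping with the model $\mu(x)=x/(1+x^2)$, $\sigma^2(x)=1+x^2$. Here $\sigma^2\pi\propto\exp\{-1/(1+x^2)\}$, so the ordinary drift estimator ($B\equiv1$) lies exactly at the threshold. If $\kappa>1+\theta$, the rate holds in probability and fails almost surely. The limit in (8) is $(1+\theta)\|g\|_\infty^2\max\{R_+,R_-\}$. For a symmetric kernel and $\theta\ge1/5$, Theorem 4 with $p=-1$ gives the same limit for $\hat\Psi-\mu\hat\Pi$.

## 6 Concluding Remark

Within (A1) and (A2), damping has two tasks in controlling the martingale term: to keep $g$ bounded and to prevent single observations from dominating. The first requirement is exact. For the second, a factor $T^\epsilon$ separates our sufficient and necessary conditions. We have not treated sampling too slow for (A2.ii). Since the critical $B$ depends on the unknown process, it marks the boundary of the admissible choices and is not a selection rule.

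## 7 Appendix

### 7.1 Proofs of Occupation Measure Results

**Proof of Lemma 1.** Write $S(X_s)=\tilde W_{\mathbf t(s)}$, where $\tilde W$ is a Brownian motion started at $S(X_0)$ and $d\mathbf t=(\sigma\pi)^{-2}(X_s)\,ds$. Let $\ell(t,u)$ be the local time of $\tilde W$. The occupation formula gives
$$T\Lambda_T(x)=\ell(\mathbf t(T),S(x)).$$
By the ergodic theorem for additive functionals, $\Lambda_T(0)\to1$ almost surely (Itô and McKean, 1965, Sec. 6.8).

Put $\tau_a:=\inf\{t:\ell(t,0)>a\}$ and $Y_a:=\ell(\tau_a,\cdot)-\ell(\tau_0,\cdot)$. We use the following facts from the second Ray-Knight theorem and excursion theory (Revuz and Yor, 1999, Chs. XI-XII).

- The process $a\mapsto Y_a$ has stationary independent increments, and $Y_a(a\,\cdot)/a$ has the law of $Y$.
- For $u\ne0$, $Y_a(u)$ is a sum of a Poisson number, with mean $a/(2|u|)$, of independent exponential variables with mean $2|u|$.

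If $a<T\Lambda_T(0)<a'$, then
$$Y_a(S(x))\le T\Lambda_T(x)\le Y_{a'}(S(x))+\ell(\tau_0,S(x))\quad\text{for all }x. \tag{11}$$
The function $\ell(\tau_0,\cdot)$ is bounded, has compact support and does not depend on $T$.

Take $a=(1-\epsilon)T$ and $a'=(1+\epsilon)T$. The uniform distance between $\Lambda_T(S^{-1}(T\cdot))$ and $Y_T(T\cdot)/T$ is then at most $\|Y_{a'}-Y_a\|_\infty/T+o_p(1)$. The first term has the law of $2\epsilon\|Y\|_\infty$, which proves (i).

Part (ii) follows from (11) with $a'=2T$ and from $\Pr(Y_a(u)>0)\le a/(2|u|)$. For the almost sure bound, apply Borel-Cantelli with $a=2^k$ and $|u|=a^{1+\epsilon}$.

For (iii), recall that for each $A$, almost surely,
$$\sup_{t\le A}\ \sup_{u\ne u'}\frac{|\ell(t,u)-\ell(t,u')|}{\omega(|u-u'|)}<\infty,\qquad\omega(d):=\sqrt{d\log(e+1/d)}$$
(McKean, 1962; Barlow, 1988). Eventually $\mathbf t(T)\le\tau_{2T}=O_p(T^2)$. Brownian scaling thus bounds the left side of (iii) by $O_p(1)\,\omega(|S(x)-S(y)|/T)$. Finally, $\omega(d)\le C(\sqrt{d\log n}+1/n)$. □

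**Proof of Lemma 2.** On $L^2(\pi)$, let $P:=\exp(\Delta\mathcal L-\phi)$, and let $G$ be multiplication by $1+\phi$. We have $e^{-t}\le(1+t)^{-1}$ for $t>-1$, and $-\mathcal L\ge0$. The spectral theorem, and the fact that inversion reverses the order of positive operators, give
$$0\le P\le(1+\phi-\Delta\mathcal L)^{-1}\le G^{-1}.$$
Hence $\|P^{1/2}GP^{1/2}\|=\|G^{1/2}PG^{1/2}\|\le1$. By the Feynman-Kac formula and stationarity,
$$E\Big[\exp\Big\{-\frac1\Delta\int_{\Delta/2}^{T-\Delta/2}\phi(X_s)\,ds\Big\}\prod_j\{1+\phi(X_{j\Delta})\}\Big]=\big\langle1,(P^{1/2}GP^{1/2})^{n-1}1\big\rangle_\pi\le1.$$
The two omitted half-intervals contribute a factor of at most $e$. This proves (i).

For (ii), apply (i) to $e^{\pm t\phi}-1$, which is at most $\pm t\phi+t^2\phi^2$, and use Markov's inequality.

For (iii), divide $\mathbb R$ into $n^4$ intervals of equal $\pi$-measure. Apply (ii) to every union of consecutive cells, with $z=9\log n$ and $t=2^{-k}$, $0\le k\le\log_2n$. Since $\Gamma(I)\le n$, optimizing over $k$ gives the bound for these unions. Any interval lies between two such unions, the smaller possibly empty, whose $\Gamma$-values differ by at most $2n^{-3}\|\Lambda_T\|_\infty=o_p(1)$. □

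### 7.2 Auxiliary Results for the Martingale Term

Call an event *negligible* if its probability is $O(n^{-2})$. The terminal value $Z$ and the quadratic variation $V$ of a continuous local martingale started at zero satisfy
$$\Pr(|Z|\ge\sqrt{2yz},\ V\le y)\le2e^{-z}. \tag{12}$$
The same holds for its maximal absolute value (Revuz and Yor, 1999, Ex. IV.3.16).

**Lemma 3.** *There is a deterministic $\delta_n\to0$ such that, with probability tending to one, for all $j$ and $s\in[j\Delta,(j+1)\Delta]$,*
$$\frac{|X_s-X_{j\Delta}|}{\sigma(X_{j\Delta})}\le7\sqrt{\Delta\log n},\qquad\Big|\frac{\sigma(X_s)}{\sigma(X_{j\Delta})}-1\Big|\le\delta_n,\qquad\frac{|\mu(X_s)|}{\sigma(X_{j\Delta})}\le\frac{\delta_n}{\sqrt\Delta}.$$
*If (A2.ii) holds almost surely, then almost surely these bounds hold for all large $n$.*

**Proof.** By (12), outside a negligible event, all the integrals $\int_{j\Delta}^s\min\{\sigma(X_u)/\sigma(X_{j\Delta}),2\}\,dW_u$ are bounded by $6\sqrt{\Delta\log n}$. Until the ratio $\sigma(X_s)/\sigma(X_{j\Delta})$ reaches 2, we therefore have
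$$|X_s-X_{j\Delta}|/\sigma(X_{j\Delta})\le2D_T\Delta+6\sqrt{\Delta\log n}.$$
By the mean value theorem, the ratio differs from one by at most $D_T$ times the right side. This product tends to zero, so the ratio never reaches 2. The bounds follow, because a random null sequence is dominated by a deterministic one in the corresponding mode of convergence. □

**Normalized Increments:** For $s\in[j\Delta,(j+1)\Delta)$, let $\tilde\sigma_s$ and $\tilde\mu_s$ be the ratios $\sigma(X_s)/\sigma(X_{j\Delta})$ and $\mu(X_s)/\sigma(X_{j\Delta})$, clipped to the ranges in Lemma 3. Set
$$\rho_s:=\frac{\tilde\sigma_s}{\sqrt\Delta}\quad(i=1),\qquad\rho_s:=\frac{\sqrt2\,\tilde\sigma_s}\Delta\int_{j\Delta}^s(\tilde\mu_u\,du+\tilde\sigma_u\,dW_u)\quad(i=2).$$
Let $\zeta_j:=\int\rho_s\,dW_s$ and $q_j:=\int\rho_s^2\,ds$, with both integrals over the $j$-th step. On the event of Lemma 3,
$$M(x)=\frac{r_n}{\sqrt{\log T}}\cdot\frac1{\sqrt{nh}}\sum_jK^x(X_{j\Delta})\,w(X_{j\Delta})\,\zeta_j. \tag{13}$$

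Let $\rho^0$ and $\zeta_j^0$ correspond to $\tilde\sigma=1$ and $\tilde\mu=0$. Then $\zeta_j^0$ is independent of the past and is distributed as $\xi$ or $(\xi^2-1)/\sqrt2$, with $\xi$ standard normal. Write $E_j$ and $\Pr_j$ for conditioning on the past at time $j\Delta$. By (12) and the Itô isometry,
$$E_je^{cq_j}\le C,\qquad E_j\int_{j\Delta}^{(j+1)\Delta}(\rho_s-\rho_s^0)^2ds\le C\delta_n^2. \tag{14}$$
These are the only properties of $\rho$ that we use. They imply $E_jq_j=1+O(\delta_n)$ and $E_j(\zeta_j-\zeta_j^0)^2=O(\delta_n^2)$. Since $E_je^{t\zeta_j}\le(E_je^{2t^2q_j})^{1/2}$, they also give $\max_j|\zeta_j|\le C\log n$ outside a negligible event.

For a deterministic $b_n>0$, let $\tilde w:=w\mathbf 1\{w\le b_n\sqrt{nh}\}$ and $\tilde g:=\tilde w\sqrt\pi$. Define
$$Z[\phi]:=\frac1{\sqrt{nh}}\sum_j(\phi\tilde w)(X_{j\Delta})\zeta_j,\qquad V[\phi]:=\frac1{nh}\sum_j(\phi\tilde w)^2(X_{j\Delta})q_j,\qquad\bar V[\phi]:=\frac1h\int\phi^2\tilde g^2\Lambda_T\,dx.$$
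Thus $Z[\phi]$ is the terminal value of a continuous martingale with quadratic variation $V[\phi]$.

**Lemma 4.** *Let $\Phi_n$ be a deterministic family of at most $n^m$ uniformly bounded functions, with $m$ fixed. Let $\epsilon>0$, and let $y_n>0$ be deterministic. The following hold outside a negligible event.*

**(i)** *$|V[\phi]-\bar V[\phi]|\le\epsilon\bar V[\phi]+Cb_n^2\log n$ for all $\phi\in\Phi_n$.*

**(ii)** *$|Z[\phi]|\le C_0\sqrt{y_n\log n}+Cb_n\log n$ for all $\phi\in\Phi_n$ with $\bar V[\phi]\le y_n$. The constant $C_0$ depends only on $m$.*

**(iii)** *If $\|\Lambda_T\|_\infty\le n^3$, then $\sup_x|Z[K^x]|\le\max_{x\in\mathcal X_n}|Z[K^x]|+Cb_n\log^2n$, where $\mathcal X_n$ is a deterministic set of $O(n^4)$ points.*

**Proof.** Put $\varphi:=(\phi\tilde w)^2/(nh)$. Then $0\le\varphi\le c_n:=Cb_n^2$ and $\bar V[\phi]=\Gamma(\varphi)$. By (14), $E_je^{\pm t(q_j-1)}\le e^{C(\delta_n+t)t}$ for small $t\ge0$. Take $t=\eta\varphi(X_{j\Delta})/c_n$ with $\eta$ small, and form the exponential supermartingales. Together with Lemma 2(ii), they show that outside an event of probability $Ce^{-z}$,
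$$|V[\phi]-N(\varphi)|\le C(\delta_n+\eta)N(\varphi)+c_nz/\eta,\qquad|N(\varphi)-\Gamma(\varphi)|\le\eta\Gamma(\varphi)+c_nz/\eta.$$
The choice $z=(m+2)\log n$ proves (i). Part (ii) follows from (i) with $\epsilon=1$ and from (12).

For (iii), let $F(u)$ be the variation of $K$ on $(-\infty,u]$, and $F^x(y):=F((y-x)/h)$. The function $x\mapsto\int F^x\pi$ is bounded, continuous and nonincreasing. We can therefore choose $-\infty=x_0<x_1<\dots<x_{L+1}=\infty$, with $L=O(n^4)$, such that $d_k:=F^{x_k}-F^{x_{k+1}}$ satisfies $\int d_k\pi\le n^{-4}$. Let $\mathcal X_n:=\{x_1,\dots,x_L\}$.

If $\|\Lambda_T\|_\infty\le n^3$, then $\Gamma(d_k)\le1$, and Lemma 2(ii) gives $\max_kN(d_k)\le C\log n$ outside a negligible event. For real $x,x'\in[x_k,x_{k+1}]$ we have $|K^x-K^{x'}|\le d_k$. Hence
$$|Z[K^x-K^{x'}]|\le b_nN(d_k)\max_j|\zeta_j|\le Cb_n\log^2n.\qquad\square$$

By parts (ii) and (iii), on $\{\|g^2\Lambda_T\|_\infty\le A,\ \|\Lambda_T\|_\infty\le n^3\}$ and outside a negligible event,
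$$\sup_x|Z[K^x]|\le C_0\|K\|_2\sqrt{A\log n}+Cb_n\log^2n. \tag{15}$$
Here $C_0$ is an absolute constant, and the normalization $\int K=1$ has not been used.

The next lemma gives the lower bound. It requires no independence between the occupation measure and the noise.

**Lemma 5.** *Let $K$ have compact support and $b_n^2\log n\to0$. For $\gamma\ge0$ and $\epsilon>0$ there is $\eta>0$ with the following property. Let $J_n$ be deterministic intervals of length $T^{\gamma+o(1)}$, and let $y_n$ be deterministic and bounded away from zero. Outside a negligible event,*
$$\sup_{J_n}\big|\tilde g^2\Lambda_T/y_n-1\big|\le\eta\quad\text{implies}\quad\sup_{x\in J_n}Z[K^x]^2\ge2(1-\epsilon)(\theta+\gamma)\|K\|_2^2\,y_n\log T.$$

**Proof.** Choose a step function $K_0=\sum_kc_k\mathbf 1_{I_k}$, with finitely many disjoint bounded intervals $I_k$, such that $\|K-K_0\|_2\le\epsilon'$. Choose $L=T^{\theta+\gamma+o(1)}$ points $x_l\in J_n$ so that the supports of $|K^{x_l}|+|K_0^{x_l}|$ are disjoint and lie in $J_n$. On the stated event, Lemma 4(ii) gives
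$$\max_l|Z[K^{x_l}-K_0^{x_l}]|\le\{2C_0\epsilon'+o(1)\}\sqrt{y_n\log n}.$$

The cells $x_l+hI_k$ are disjoint, so their martingales have zero cross variations. Knight's theorem states that finitely many such martingales are time changes, by their quadratic variations, of independent Brownian motions on an extended probability space (Revuz and Yor, 1999, Theorem V.1.10). Thus
$$Z[K_0^{x_l}]=\sum_kc_kW^{lk}(V_{lk}),\qquad V_{lk}:=V[x_l+hI_k].$$
By Lemma 4(i), $|V_{lk}-y_n|I_k||\le3\eta y_n|I_k|$ for large $n$. Apply (12) to the oscillation of each $W^{lk}$ over this deterministic range of times. Outside a negligible event,
$$\max_l\Big|Z[K_0^{x_l}]-\sum_kc_kW^{lk}(y_n|I_k|)\Big|\le C\sqrt{\eta\,y_n\log n},$$
where $C$ depends on $K_0$ and $\gamma$ but not on $\eta$.

The last sums are independent $N(0,y_n\|K_0\|_2^2)$ variables. Their maximum exceeds $\|K_0\|_2\sqrt{2(1-\epsilon')y_n\log L}$ outside an event of probability $\exp(-L^{\epsilon'/2})$. Choose first $\epsilon'$ and then $\eta$ small. □

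### 7.3 Proofs of Convergence Results: Theorems 1-4

**Proof of Theorem 1.** By (C), we can choose $b_n=o(\log^{-3/2}n)$ with $b_n\sqrt{nh}\to\infty$ such that $\tilde w=w$ on the range of the path, with probability tending to one. Part (i) follows from (13), (15) and Lemma 1(i).

For (ii), apply (15) to $K\mathbf 1_{\{|u|>a\}}$, whose $L^2$ norm tends to zero as $a\to\infty$. This reduces the proof to compactly supported $K$. By Lemma 1(i), it suffices to show
$$\frac{\sup_xZ[K^x]^2}{2\|K\|_2^2\log T}=\max\big\{\theta\|g\|_\infty^2,\ (\theta+\gamma_+)g_+^2\Lambda_T^+,\ (\theta+\gamma_-)g_-^2\Lambda_T^-\big\}+o_p(1). \tag{16}$$
We may work on $\{\|\Lambda_T\|_\infty\le A\}$ for a large constant $A$.

*Upper bound.* Let $J$ be a deterministic interval of length $O(T^\gamma)$, with $\gamma\ge0$, and let $J'$ be its 1-neighborhood. We claim that
$$\max_{x\in\mathcal X_n\cap J}\frac{Z[K^x]^2}{2\|K\|_2^2\log T}\le(\theta+\gamma)\sup_{J'}g^2\Lambda_T+o_p(1). \tag{17}$$
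Take a grid of mesh $\eta h$ in $J$, which has at most $T^{\theta+\gamma+o(1)}$ points. By Lemma 4(i), uniformly over grid points $x'$,
$$V[K^{x'}]\le\|K\|_2^2\sup_{J'}g^2\Lambda_T+o_p(1).$$
Apply (12) with $z=(\theta+\gamma+\epsilon)\log T$ and each of the finitely many $y\in\epsilon\mathbb N$ below $A\|g\|_\infty^2\|K\|_2^2+1$. As $\epsilon$ is arbitrary, this gives the bound in (17) on the grid.

If $x'$ is the grid point nearest to $x\in\mathcal X_n\cap J$, then
$$\bar V[K^x-K^{x'}]\le A\|g\|_\infty^2\sup_{|u|\le\eta}\|K(\cdot+u)-K\|_2^2.$$
The right side tends to zero with $\eta$, so Lemma 4(ii) proves (17).

Apply (17) to $J=[-a,a]$ with $\gamma=0$; there $\Lambda_T\to_p1$. If $g_+>0$, apply it also to $J=[a,T^{\gamma_++\epsilon}]$. By Lemma 1(ii) and (A3), $Z[K^x]$ vanishes to the right of this interval with probability tending to one. If $g_+=0$, Lemma 4(ii) instead bounds $|Z[K^x]|$ on $\mathcal X_n\cap[a,\infty)$ by
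$$\Big\{C\sup_{y\ge a-1}g(y)+o(1)\Big\}\sqrt{\log n}.$$
Treat the left tail in the same way and use Lemma 4(iii). Letting $a\to\infty$ and $\epsilon\to0$ gives the upper bound in (16).

*Lower bound.* Fix $\epsilon$, and take $\eta$ from Lemma 5. For any $x_0$, the hypothesis of that lemma holds with probability tending to one on a small fixed interval around $x_0$, with $y_n=g^2(x_0)$ and $\gamma=0$. This gives the term $\theta\|g\|_\infty^2$.

Suppose that $g_+>0$. Divide a large interval $[0,A']$ into short intervals $I_k$, omit the one containing zero, and put $J_{n,k}:=S^{-1}(TI_k)$. By (A3), each $J_{n,k}$ has length $T^{\gamma_++o(1)}$. Also, $g\to g_+$ uniformly on these intervals.

By the tightness in Lemma 1(i), we can choose the partition and a finite set $\mathcal Y\subset(0,\infty)$ so that the following has probability at least $1-\epsilon$ for large $n$. For some $k$ and some $y\in\mathcal Y$ with $y\ge(1-\epsilon)g_+^2\Lambda_T^+$,
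$$\sup_{J_{n,k}}|g^2\Lambda_T/y-1|\le\eta.$$
Such an interval has been visited, so $\tilde g=g$ on it. Apply Lemma 5 to each of the finitely many pairs $(k,y)$. This gives the second term in (16), and the third is symmetric. □

**Proof of Theorem 2.** (i) Take $b_n=(nh)^{-1/4}$. On any fixed compact set, $\tilde w=w$ for large $n$. Since $K$ has compact support, (13) and Lemma 5 give $\|M\|_\infty^2/r_n^2\ge\theta\|K\|_2^2g^2(x_0)$ with probability tending to one, for every $x_0$.

(ii) By (i), we may assume that $g$ is bounded. Take $b_n=T^{\epsilon/2}$ and $E:=\{w>b_n\sqrt{nh}\}$. By (15), the observations outside $E$ contribute $O_p(T^{\epsilon/2}\log^2n)$ to the normalized sum in (13), uniformly in $x$.

We first show that each window contains a bounded number of observations in $E$. Cover $\mathbb R$ by intervals $I_l$ of length $Ch$ with bounded overlap, so that the support of each $K^x$ lies in one of them. Since $\pi=g^2/w^2$, the numbers $p_l:=n\int_{E\cap I_l}\pi$ satisfy $p_l\le CT^{-\epsilon}$ and $\sum_lp_l\le Cn$. For $p_l>0$, (7) with $\phi=\mathbf 1_{E\cap I_l}/p_l$ gives
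$$\Pr\big(N(E\cap I_l)\ge k,\ \|\Lambda_T\|_\infty\le A\big)\le e^{A+1}p_l^k.$$
For a large fixed $k$, the sum over $l$ tends to zero. Thus, with probability tending to one, every window contains fewer than $k$ such observations.

We next show that so few terms rarely cancel. The law of $\zeta_j^0$ has no atoms, so compactness gives
$$\chi(\eta):=\sup_{\max\{|s|,|c|\}=1}\Pr(|s+c\zeta_j^0|\le2\eta)\to0\quad\text{as }\eta\to0.$$
By (14), for any $s,c$ known at time $j\Delta$,
$$\Pr\nolimits_j\big(|s+c\zeta_j|<\eta\max\{|s|,|c|\}\big)\le\chi(\eta)+C\delta_n^2/\eta^2.$$

Let $\nu$ be the first $j$ with $w(X_{j\Delta})>T^\epsilon\sqrt{nh}$. Choose $u_0$ with $K(u_0)\ne0$, and put $x^*:=X_{\nu\Delta}-hu_0$. Consider the partial sums of the normalized sum in (13) at $x^*$, restricted to observations in $E$. Apply the last inequality at $\nu$ and at the next $k-1$ stopping times at which a term with nonzero coefficient is added.

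On $\{\nu\le n-1\}$, outside an event of probability $k\chi(\eta)+o(1)$, the final sum is at least $\eta^k|K(u_0)|T^\epsilon$ in absolute value. This dominates the contribution from outside $E$. Taking $\eta$ small proves (ii). □

**Proof of Theorem 3.** Choose $\delta_n$ and $b_n=o(\log^{-3/2}n)$ so that, almost surely for all large $n$, (13) holds and $\tilde w=w$ on the range of the path. Negligible events occur only finitely often. Let $G:=g^2\circ S^{-1}$.

*Convergent case.* Monotonicity gives $\sum_kG(\pm2^k)<\infty$. The quadratic variation of $Y$ is $4\int Y\,du$, and $Y$ is absorbed at zero. The Burkholder-Davis-Gundy and Cauchy-Schwarz inequalities therefore give, for $t>0$,
$$E\sup_{[t,2t]}Y\le1+C\,E\Big(\int_t^{2t}Y\,du\Big)^{1/2}\le1+C\{t\Pr(Y(t)>0)\}^{1/2}\le C.$$
Similarly $E\sup_{[0,1]}Y<\infty$. Hence $E\|GY\|_\infty<\infty$.

By (11) and the strong law for the independent variables $\|G(Y_k-Y_{k-1})\|_\infty$, we have $\limsup\|g^2\Lambda_T\|_\infty\le2E\|GY\|_\infty$ almost surely. The Pareto tail, (11) and Borel-Cantelli give $\|\Lambda_T\|_\infty\le n^3$ eventually. Now apply (15).

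*Divergent case.* Say that (9) diverges at $+\infty$. We find infinitely many samples in which a large excursion makes $g^2\Lambda_T$ large and nearly constant on an interval.

Choose $c_1\ge1$ bounding $T_{n+1}/T_n$, and set $a_m:=(6c_1)^m$. Let $n_m$ be the first $n$ with $T_n\ge3a_m$. Then $T_{n_m}\le a_{m+1}/2$ for large $m$. Consequently, almost surely for large $m$, (11) applies at $T=T_{n_m}$ with $a=2a_m$ and $a'=a_{m+1}$.

Put $G_m:=\inf_{[0,a_{2m}]}G$ and $p_m:=G_m/\sum_{k\le m}G_k$. By monotonicity, $\sum G_m=\infty$. It follows that $\sum p_m=\infty$ and $p_m/G_m\to0$. Discard the indices with $p_m<m^{-2}$, which preserves the divergence.

Let $u_m:=a_m/p_m$, so that $2u_m\le a_{2m}$. For large $m$, $G$ is monotone on $[u_m,2u_m]$, with values between $G_m\ge m^{-2}$ and $\|G\|_\infty$. On one of $m$ equal subintervals, the ratio of its maximum to its minimum is therefore at most $(m^2\|G\|_\infty)^{1/m}$, which tends to one. Let $J_m$ be the image of that subinterval under $S^{-1}$. Its length is $T_{n_m}^{\gamma_++o(1)}$, and
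$$y_m:=\frac{u_m}{T_{n_m}}\inf_{J_m}g^2\ge c\,\frac{G_m}{p_m}\to\infty.$$

Take $\eta$ from Lemma 5 with $\epsilon=1/2$ and $\gamma=\gamma_+$. Define $H_m:=\{Y_{a_m}(u_m)=0\}$ and
$$F_m:=\Big\{\sup_{[u_m,2u_m]}\Big|\frac{Y_{2a_m}-Y_{a_m}}{u_m}-1\Big|\le\frac\eta2,\quad(Y_{a_{m+1}}-Y_{2a_m})(u_m)=0\Big\}.$$
By the compound Poisson law, $(Y_{2a_m}-Y_{a_m})(u_m)/u_m$ is within $\eta/4$ of one with probability at least $cp_m$. By the Markov property and scaling, it then stays within $\eta/2$ of one up to $2u_m$ with probability at least $c$. The second condition in $F_m$ is independent of the first and has probability tending to one. Hence $\Pr(F_m)\ge cp_m$. Also $\Pr(H_m)\to1$.

It follows that $\sum p_m\mathbf 1_{H_m}=\infty$ almost surely. Indeed, if this sum were bounded on an event $D$ of positive probability, then $\sum p_m\Pr(H_m\cap D)$ would be finite although $\Pr(H_m\cap D)\to\Pr(D)$.

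The event $F_m$ is independent of $\sigma(Y_a:a\le a_m)$, which contains $H_m$ and all the earlier events. By Lévy's conditional Borel-Cantelli lemma, $F_m\cap H_m$ occurs infinitely often. For large such $m$, (11) gives $|g^2\Lambda_T/y_m-1|\le\eta$ on $J_m$, and $\tilde g=g$ there. Lemma 5 along $n_m$ then yields
$$\|M\|_\infty^2/r_{n_m}^2\ge\theta\|K\|_2^2\,y_m\to\infty.\qquad\square$$

**Proof of Theorem 4.** Only points $x$ within $Ch$ of the range of the path matter. Since $p\ge-1$, condition (A4) and Lemma 3 imply that $\lambda,\sigma,\pi,B$ vary by bounded factors over each such window and each step, with probability tending to one. From $2\mu=\sigma^2\,\partial\log(\sigma^2\pi)$ we get $|\partial^k\mu|\le C\sigma^2\lambda^{k+1}$ and $|\partial^kf|\le C\bar f\lambda^k$ for $k\le2$.

Let $\psi(y):=(y-X_{j\Delta})^i$ and $t:=(j+1)\Delta$. Two applications of Itô's lemma give
$$\psi(X_t)=\Delta f(X_{j\Delta})+\int_{j\Delta}^t(t-s)\mathcal L^2\psi(X_s)\,ds+\int_{j\Delta}^t\{\psi'+(t-s)(\mathcal L\psi)'\}(X_s)\,\sigma(X_s)\,dW_s. \tag{18}$$
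Along the step, $|\partial^k\mathcal L\psi|\le C\bar f\lambda^k$ for $k\le2$, so $|\mathcal L^2\psi|\le C\bar f\sigma^2\lambda^2$.

*Martingale term.* The extra stochastic integrand in (18) changes $\rho_s$ by at most $C\Delta^{-1/2}(\bar D_T\sqrt\Delta)^{3-i}$. Enlarge $\delta_n$ and clip this change at $\pm\delta_n/\sqrt\Delta$. The clipping is inactive with probability tending to one, and (14) still holds. Theorem 1 and Lemma 5 therefore apply to the martingale term produced by (18).

*Discretization term.* Let $I_x$ be the smallest interval containing $x$ and the support of $K^x$. We have $\Gamma(I_x)\le Cnh\pi(x)\|\Lambda_T\|_\infty$. Since $\sigma\lambda\le C\Delta^{-1/2}$ at the relevant points, we also have
$$\frac{B\bar f(x)}{nh}\le\frac{Cr_nw(x)}{\sqrt{nh\log n}}.$$
Lemma 2(iii), (C) and the boundedness of $g$ now give, uniformly in $x$,
$$\frac{B\bar f(x)}{nh}\sup_{I\subset I_x}|N(I)-\Gamma(I)|=O_p(r_n), \tag{19}$$
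where $I$ ranges over intervals. The $ds$ integral in (18) thus contributes at most
$$C\Delta\bar D_T^2\,\frac{B\bar f(x)}{nh}N(I_x)=O_p(\Delta\bar D_T^2).$$

*Smoothing term.* What remains of $\hat\Psi(x)-f(x)\hat\Pi(x)$ is $N(\phi_x)/(nh)$, where $\phi_x:=K^xB\{f-f(x)\}$. The total variation of $\phi_x$ is at most $Ch\lambda B\bar f(x)$. By (19) and (A4.iii), replacing $N$ by $\Gamma$ costs $o_p(r_n)$. Next,
$$\frac{\Gamma(\phi_x)}{nh}=\int K(u)\,(B\pi)(x+hu)\,\{f(x+hu)-f(x)\}\,\Lambda_T(x+hu)\,du.$$
With $\Lambda_T(x)$ in place of $\Lambda_T(x+hu)$, this is $O_p(h^2)$ by Taylor's formula and (A4). By Lemma 1(iii), the cost of that replacement is at most
$$O_p(1)\,h\lambda B\pi\bar f\,\Big\{\sqrt{\frac{h\log n}{T\sigma^2\pi}}+\frac1n\Big\}=O_p(1)\,g\,h^2\lambda^{3-i}\sigma^{1-i}\sqrt{\frac{\log n}{Th}}+O_p(h/n).$$
This is $o_p(r_n)$ uniformly, by (A4.iii). Parts (i) and (ii) follow.

For (iii), repeat the argument for $x$ in a fixed compact interval, with $\lambda\equiv1$. The required bounds hold there by continuity. For $i=2$, the assumption $h^2=o(r_n)$ implies $h^2\Delta^{-1/2}\to0$. All terms other than the martingale term are therefore $o_p(r_n)$ on this interval, and the proof of Theorem 2(i) applies. □
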